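# Proper Quasiconvexity of Set-Valued Maps up to a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three of the four set-valued Fan inequalities of Georgiev and Tanaka assume proper quasiconcavity, whereas the remaining one assumes only cone-quasiconcavity. We ask whether this difference survives a homeomorphic change of the variable. We construct a single homeomorphism of $\mathbf R^n$ onto a convex set which carries every set that is star-shaped with respect to the unit ball onto a convex set. From this and two companion constructions we deduce that a cone-quasiconvex multifunction of $n$ real variables is properly quasiconvex of type (iii) in suitable coordinates in three cases: locally at each dominated point, globally if its set of ideal points has an interior point, and globally if its level sets have bounded eccentricity about an ideal point. No continuity is assumed. We also obtain a criterion for smooth nonconvex maps with a nondegenerate ideal point. An example shows that convexity and a strict ideal point alone do not suffice.

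**Key words:** Fan's inequality, properly quasiconvex multifunctions, change of variables, star-shaped sets, ideal points.

## 1. Introduction.

Let $C$ be a convex cone. Following Ferro [4], a vector-valued map $f$ on a convex set is called properly $C$-quasiconvex if

$$z\in[x,y]\quad\Longrightarrow\quad f(z)\in f(x)-C\ \text{ or }\ f(z)\in f(y)-C. \tag{1.1}$$

Georgiev and Tanaka [5] proved four inequalities of Fan's type for multifunctions. Their Theorem 4.2 needs only cone-quasiconcavity. Their Theorems 4.1, 4.3 and 4.4, like the earlier theorem of Ansari and Yao [1], need the concave form of a set-valued version of (1.1); see [7] for these notions. The gap is wide. Quasiconvexity asks that the level sets be convex, and (1.1) asks that all their *unions* be convex. Even $(x_1^2+2x_2^2,\,2x_1^2+x_2^2)$ violates (1.1) for $C=\mathbf R^2_+$.

The conclusions of the four inequalities are unaffected by a homeomorphic change of the variable, but the convexity hypotheses are not. This suggests our question: *which multifunctions are properly quasiconvex in some system of coordinates?*

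Where two level surfaces cross transversally, the union of the level sets has a re-entrant corner, and no diffeomorphism removes it. We show that one homeomorphism can remove all such corners at once. It can make convex every lower set of $\mathbf R^n$ (Theorem 2.2), or every set that is star-shaped with respect to a given ball (Theorem 2.4).

Four results on multifunctions of finitely many variables follow. Theorem 4.1 identifies the properly quasiconvex germs at a dominated point, up to homeomorphism, with the monotone germs. Theorem 4.2 is a global characterization when the set of ideal points has an interior point. Theorem 4.3 treats a single ideal point, under a bound on the eccentricity of the level sets. Theorem 4.4 replaces convexity by a first-order condition, for smooth coercive maps with a nondegenerate ideal point. We also get a converse to [5, Theorem 4.4] for bifunctions $f(x)-f(y)$, when the components of $f$ have positive definite Hessians and interior minimizers.

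The earlier results on convexifying coordinates that we know of concern smooth functions. Grüne, Sontag and Wirth [6, Proposition 1] transform one proper positive definite function without other critical points into $|x|^2$, for $n\ne4$. Li, Sun, Biswal and Gao [8] convexify smooth strictly monotone functions on a box by transformations that depend on bounds for the derivatives. These results do not treat unions of level sets. Our homeomorphisms need no regularity of the sets and serve for all of them simultaneously.

We borrow from Bonatti and Franks [2] the idea of using a Cantor function to let leaves cross while remaining tangent. They construct planar foliations of this kind, including a pair that cross on a dense set. A related phenomenon is Mas-Colell's example [9] of distinct convex preferences with the same demand. We also use the classical lattice approximation argument of Kakutani and Krein, and a flow construction like that of [6].

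## 2. Homeomorphisms which convexify all lower sets.

Throughout, $n\ge2$ and $\mathbf B$ is the closed Euclidean unit ball of $\mathbf R^n$. A subset $D$ of a preordered set is a *lower set* if $p\le q\in D$ implies $p\in D$. A map $f$ from a convex set into a preordered set is *properly quasiconvex* if $z\in[x,y]$ implies $f(z)\le f(x)$ or $f(z)\le f(y)$. Equivalently, the preimage of every lower set is convex. This property is preserved when $f$ is followed by a monotone map.

The symbol $\le$ on $\mathbf R^n$ denotes the coordinatewise order. Put $\mathbf 1=(1,\dots,1)$ and $V=\{x\in\mathbf R^n:\sum_jx_j=0\}$. We write $\|\nabla^r\phi\|$ for the supremum of the norm of the $r$-th derivative of $\phi$.

**Theorem 2.1.** *There are a homeomorphism $\Phi:V\times\mathbf R\to\mathbf R^n$ and positive constants $b,M_1,M_2,\dots$ with the following properties.*

(i) *For every lower set $D$ with $\emptyset\ne D\ne\mathbf R^n$ there is $\phi\in C^\infty(V)$ such that $\|\nabla^r\phi\|\le M_r$ for all $r\ge1$ and*
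$$\{(x,y):y<\phi(x)\}\subset\Phi^{-1}(D)\subset\{(x,y):y\le\phi(x)\}.$$

(ii) *For all $i,j$ and every integer $q$, the numbers $\Phi_i(x,y)-\Phi_j(x,y)-q$ and $x_i-x_j-q$ have the same sign (positive, zero or negative).*

(iii) *The map $\Phi(x,y)-x-by\mathbf 1$ is bounded.*

**Proof.** We use a family of hyperplanes in $V\times\mathbf R$, called walls. First we construct a vertical reparametrization $S$ that is uniformly smooth along every continuous graph made of pieces of walls. Then we construct a homeomorphism $u$ under which the boundary of each lower set corresponds to a limit of such graphs.

*Step 1: staircases.* Put $\gamma_m=1/(12nm)$. Fix smooth $1$-periodic functions $\rho_m:\mathbf R\to[0,1]$ such that $\rho_m=0$ within distance $2\gamma_m$ of $\mathbf Z$, and $\rho_m=1$ at distance at least $3\gamma_m$ from $\mathbf Z$. We shall choose $1=\delta_1>\delta_2>\cdots>0$ with

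$$\delta_m/\delta_{m+1}\in\mathbf N,\qquad \delta_{m+1}\le\gamma_m\delta_m/4 .$$

Put $s_m=m\delta_m$. For $1\le k\le m$ and $(x,t)\in V\times\mathbf R$ define

$$\beta_{k,m}(x,t)=\prod_{i=k}^m\prod_{j=1}^n\rho_m\Big(\frac{t+s_ix_j}{\delta_m}\Big),\qquad 
P_{k,m}(x,t)=\delta_m\,\frac{\int_0^t\beta_{k,m}(x,v)\,dv}{\int_0^{\delta_m}\beta_{k,m}(x,v)\,dv}.$$

For fixed $x$, each factor differs from $1$ on at most the fraction $6\gamma_m$ of a period. Hence the denominator is at least $\delta_m/2$, and

$$0\le\partial_tP_{k,m}\le2,\qquad |P_{k,m}(x,t)-t|\le\delta_m. \tag{2.1}$$

Since $P_{k,m}-t$ is periodic in $t$, all derivatives of $P_{k,m}$ of positive order are bounded. Moreover,

$$P_{k,m}(x,t)=P_{k,m}(x,t') \tag{2.2}$$

whenever, for some $k\le i\le m$ and some $j$, both $t+s_ix_j$ and $t'+s_ix_j$ lie within $2\gamma_m\delta_m$ of the same multiple of $\delta_m$. Finally, the function $P_{m,m}(x,\delta_mt)/\delta_m$ does not depend on the choice of the $\delta_i$. Therefore

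$$\|\nabla_x^rP_{m,m}\|\le b_{m,r}\,\delta_m\qquad(r\ge1), \tag{2.3}$$

with constants $b_{m,r}$ independent of that choice.

*Step 2: the function $S$.* Define

$$R_{m,m}=P_{1,m},\qquad R_{m,l}(x,t)=R_{m,l-1}\big(x,P_{l,l}(x,t)\big)\quad(l>m).$$

The function $R_{m,l-1}$ depends only on $\delta_1,\dots,\delta_{l-1}$, and its derivatives of positive order are bounded. By the chain rule and (2.3), the difference between $\nabla_x^rR_{m,l}(x,t)$ and $(\nabla_x^rR_{m,l-1})(x,P_{l,l}(x,t))$ is $O(\delta_l)$, uniformly in $(x,t)$. So we can choose the $\delta_l$ recursively so that

$$\|\nabla_x^rR_{m,l}\|\le\|\nabla_x^rR_{m,l-1}\|+2^{-l}\qquad(m<l,\ 1\le r\le l).$$

Then $M_{m,r}:=\sup_{l\ge m}\|\nabla_x^rR_{m,l}\|$ is finite for all $m,r\ge1$.

By (2.1), $|R_{m,l}-R_{m,l-1}|\le2^{l-m}\delta_l$, and $\delta_l\le4^{1-l}$. Thus $R_{m,l}$ converges uniformly, as $l\to\infty$, to a continuous function $S_m$. This function is nondecreasing in $t$ and satisfies $|S_m-t|\le2\delta_m$.

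Choose $\varepsilon_m>0$ with $\varepsilon_m(1+\max_{r\le m}M_{m,r})\le2^{-m}$, and put

$$S=\sum_m\varepsilon_mS_m,\qquad \varepsilon=\sum_m\varepsilon_m,\qquad M_r=1+\sum_m\varepsilon_mM_{m,r}<\infty .$$

Then $S$ is continuous and $|S-\varepsilon t|\le2$. Since $\delta_m\to0$, it is strictly increasing in $t$. Hence $(x,t)\mapsto(x,S(x,t))$ is a homeomorphism of $V\times\mathbf R$.

*Step 3: walls.* Let

$$E_k=\delta_k\mathbf Z+\Big\{\sum_{i>k}\eta_i\delta_i:\ \eta_i\in\{0,1\}\Big\},$$

a periodic union of Cantor sets. A *wall* is a hyperplane $\{(x,t):t+s_kx_j=e\}$ with $k\ge1$, $1\le j\le n$ and $e\in E_k$.

Let $(x^0,t^0)$ lie on this wall, fix $m$, and put $l=\max\{k,m\}$. We claim that

$$S_m(x,t)=R_{m,l}(x,t^0)\qquad\text{whenever}\quad |t-t^0|+s_k|x_j-x^0_j|<\gamma_l\delta_l. \tag{2.4}$$

Indeed, $e$ lies within $2\delta_{l+1}\le\gamma_l\delta_l/2$ of a multiple $q\delta_l$. For $l'>l$ we have $R_{m,l'}(x,t)=R_{m,l}(x,t')$ with $|t'-t|\le2\delta_{l+1}$. Hence $t'+s_kx_j$ and $t^0+s_kx_j$ both lie within $2\gamma_l\delta_l$ of $q\delta_l$. The innermost factor of the composition $R_{m,l}$ is $P_{1,m}$ if $k\le m$, and $P_{k,k}$ if $k>m$. In either case (2.2) gives $R_{m,l}(x,t')=R_{m,l}(x,t^0)$. Letting $l'\to\infty$ proves (2.4).

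Call a function $w:V\to\mathbf R$ *admissible* if it is continuous and its graph lies in the union of the walls. For such $w$, (2.4) shows that $S_m(x,w(x))$ agrees near each $x^0$ with some $R_{m,l}(x,w(x^0))$. Summing over $m$, we obtain

$$S(\cdot,w(\cdot))\in C^\infty(V),\qquad\|\nabla^r[S(\cdot,w(\cdot))]\|\le M_r\quad(r\ge1). \tag{2.5}$$

*Step 4: the map $u$.* Let $c_k:\mathbf R\to\mathbf R$ be a Cantor function for $E_k$. That is, $c_k$ is continuous and nondecreasing, is constant on every interval missing $E_k$, and satisfies $c_k(0)=0$ and $c_k(v+\delta_k)=c_k(v)+\delta_k$. Put $a=(\sum_k2^{-k}s_k)^{-1}$ and

$$U(t,\xi)=a\sum_k2^{-k}c_k(t+s_k\xi),\qquad u(x,t)=\big(U(t,x_1),\dots,U(t,x_n)\big).$$

The function $U$ is continuous. It is strictly increasing in $t$ because $\delta_k\to0$, and strictly increasing in $\xi$ because $s_k/\delta_k\to\infty$. Also

$$U(t,\xi+1)=U(t,\xi)+1,\qquad|U(t,\xi)-at-\xi|\le1. \tag{2.6}$$

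Let $(x,t)\ne(x',t')$ with $t\le t'$. Either $x=x'$ and $t<t'$, or $x_j<x_j'$ for some $j$, since $x,x'\in V$. In both cases $u(x,t)\ne u(x',t')$. So $u$ is injective, and it is a proper map by (2.6). By invariance of domain it is a homeomorphism onto $\mathbf R^n$.

Define $\Phi$ by $\Phi(x,S(x,t))=u(x,t)$. Property (ii) follows from $u_i-u_j-q=U(t,x_i)-U(t,x_j+q)$. Property (iii) holds with $b=a/\varepsilon$.

*Step 5: proof of* (i). Put $\tau(x)=\sup\{t:u(x,t)\in D\}$. By (2.6) this is finite. Every coordinate of $u$ increases strictly with $t$, so $u(x,t)$ is interior to $D$ for $t<\tau(x)$ and exterior to $D$ for $t>\tau(x)$. In particular $\tau$ is continuous. The inclusions in (i) hold for $\phi(x)=S(x,\tau(x))$.

Let $x,x'\in V$ and $\eta>0$. Then $u(x',\tau(x')+\eta)\not\le u(x,\tau(x)-\eta)$. Hence, for some $j$ and $k$,

$$c_k(\tau(x')+\eta+s_kx'_j)>c_k(\tau(x)-\eta+s_kx_j).$$

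Some $e\in E_k$ lies strictly between the two arguments. The admissible function $w_{x,x'}(\xi)=e-s_k\xi_j$ therefore satisfies

$$w_{x,x'}(x)>\tau(x)-\eta,\qquad w_{x,x'}(x')<\tau(x')+\eta .$$

Finite maxima and minima of admissible functions are admissible. Let $Q\subset V$ be compact. For each $x\in Q$, a finite minimum $w_x$ of functions $w_{x,x'}$ is less than $\tau+\eta$ on $Q$ and greater than $\tau-\eta$ near $x$. A finite maximum of the $w_x$ is then within $\eta$ of $\tau$ on $Q$.

Thus $\phi$ is a locally uniform limit of functions satisfying (2.5). By the Arzelà–Ascoli theorem, $\phi$ is smooth and satisfies the same bounds. ∎

**Theorem 2.2.** *There is a properly quasiconvex homeomorphism $g_+$ of $\mathbf R^n$ onto $(\mathbf R^n,\le)$.*

**Proof.** Identify the domain linearly with $V\times\mathbf R$ and put $g_+(x,y)=\Phi(x,y+M_2|x|^2)$. The preimage of a nontrivial lower set lies between the strict hypograph and the hypograph of $\phi-M_2|x|^2$. This function is strictly concave, so the preimage is convex. ∎

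Next we pass to a radial order. For $L>0$, let $0\le_Ly$ for all $y\in\mathbf R^n$, and for nonzero $x,y$ put

$$x\le_Ly\quad\Longleftrightarrow\quad\log|y|-\log|x|\ge L\,\angle(x,y).$$

This is a partial order. Its lower sets include the balls centred at $0$.

**Theorem 2.3.** *For each $L>0$ there is a properly quasiconvex homeomorphism $g_L$ of $\mathbf R^n$ onto $(\mathbf R^n,\le_L)$ with $g_L(0)=0$. For every lower set $D$ other than $\emptyset$, $\{0\}$ and $\mathbf R^n$, there is a convex body $K$, with $C^\infty$ boundary of positive curvature, such that $\operatorname{int}K\subset g_L^{-1}(D)\subset K$.*

**Proof.** We place a copy of $\Phi$ in each orthant. For $w\in\mathbf R^n$ put

$$\lambda_j(w)=w_{j+1}-w_j\ \ (j<n),\qquad\lambda_n(w)=1+w_1-w_n,\qquad s(w)=\sum_jw_j .$$

Let $\Pi=\{w:\lambda_j(w)\ge0\text{ for all }j\}$. Then $A=\Pi\cap V$ is a simplex with barycentric coordinates $\lambda_j$. By Theorem 2.1 (ii), $\Phi$ maps $A\times\mathbf R$ onto $\Pi$ and preserves the sign of every $\lambda_j$.

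For $\sigma\in\{-1,1\}^n$ let $O_\sigma$ be the corresponding closed orthant. Put $c=2L\sqrt n$ and

$$\nu_\sigma(w)=(\sigma_j\lambda_j(w))_j,\qquad\Lambda_\sigma(w)=e^{c\,s(w)}\,\nu_\sigma(w)/|\nu_\sigma(w)|\qquad(w\in\Pi).$$

The map $\Lambda_\sigma$ is a homeomorphism of $\Pi$ onto $O_\sigma\setminus\{0\}$. We have $|\nu_\sigma|\ge n^{-1/2}$ on $\Pi$. For $w\le w'$ in $\Pi$ it follows that

$$\angle(\nu_\sigma(w),\nu_\sigma(w'))\le\sqrt n\,|\nu_\sigma(w)-\nu_\sigma(w')|\le2\sqrt n\,(s(w')-s(w)).$$

Hence $\Lambda_\sigma$ is monotone from $\le$ to $\le_L$.

Let $\chi(r)=e^{-1/r^2}$, with $\chi(0)=0$. Define a smooth map $p:\mathbf R^n\setminus\{0\}\to A$ by

$$\lambda_j(p(z))=\chi(z_j)\Big/\sum_i\chi(z_i).$$

It maps each $O_\sigma\cap S^{n-1}$ homeomorphically onto $A$. Indeed, for given barycentric coordinates $\lambda_j$ there is exactly one $\mu>0$ with $\sum_j\chi^{-1}(\mu\lambda_j)^2=1$. Also $\lambda_j(p(z))=0$ if and only if $z_j=0$. Therefore

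$$G(\theta,y)=\Lambda_\sigma(\Phi(p(\theta),y))\qquad(\theta\in O_\sigma\cap S^{n-1})$$

is well defined, and its coordinates have the same signs as those of $\theta$. It is a homeomorphism of $S^{n-1}\times\mathbf R$ onto $\mathbf R^n\setminus\{0\}$. By Theorem 2.1 (iii), $\log|G(\theta,y)|-cnby$ is bounded. So, for any $\kappa>0$, the formulas $g_L(e^{\kappa y}\theta)=G(\theta,y)$ and $g_L(0)=0$ define a homeomorphism of $\mathbf R^n$.

Let $D$ be as in the statement. It is bounded and contains a neighborhood of $0$. The set $D_\sigma=\Lambda_\sigma^{-1}(D)-\mathbf R^n_+$ is a lower set, and $D_\sigma\cap\Pi=\Lambda_\sigma^{-1}(D)$ by monotonicity. Let $\phi_\sigma$ be the function given for $D_\sigma$ by Theorem 2.1 (i). For $\theta\in O_\sigma\cap S^{n-1}$,

$$\phi_\sigma(p(\theta))=\sup\{y:G(\theta,y)\in D\}.$$

Let $J=\{j:\sigma_j\ne\sigma'_j\}$. By the last formula, $\phi_\sigma=\phi_{\sigma'}$ on the face of $A$ where $\lambda_j=0$ for $j\in J$. Hence $\phi_\sigma\circ p=\phi_{\sigma'}\circ p$ at the nonzero points of the subspace $\{z:z_j=0\text{ for }j\in J\}$. Both are smooth functions of $(\chi(z_1),\dots,\chi(z_n))$, so at these points every partial derivative involving an index in $J$ vanishes. Thus all their partial derivatives agree there.

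The functions $\phi_\sigma\circ p$ consequently fit together into a smooth function $\psi$ on $\mathbf R^n\setminus\{0\}$. Its first two derivatives on $S^{n-1}$ are bounded independently of $D$. Put

$$N(z)=|z|^2e^{-2\kappa\psi(z/|z|)},\qquad N(0)=0 .$$

At $\theta\in S^{n-1}$ the Hessian of $N$ is $e^{-2\kappa\psi(\theta)}(2I+O(\kappa))$, uniformly in $\theta$ and $D$. Fix $\kappa$ so small that it is always positive definite. Then $K=\{N\le1\}$ is a convex body with smooth boundary of positive curvature, and $\{N<1\}\subset g_L^{-1}(D)\subset K$. Since $K$ is strictly convex, $g_L^{-1}(D)$ is convex. The three excluded lower sets also have convex preimages. ∎

A set $D$ is *star-shaped with respect to* $\mathbf B$ if $\operatorname{co}(\mathbf B\cup\{y\})\subset D$ for every $y\in D$.

**Theorem 2.4.** *There are a bounded open convex set $\Omega\subset\mathbf R^n$ and a homeomorphism $g_*:\Omega\to\mathbf R^n$ such that $g_*^{-1}(D)$ is convex for every set $D$ which is star-shaped with respect to $\mathbf B$.*

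**Proof.** Let $B'=\{|x|<e^{\pi/2}\}$. Define a homeomorphism $\omega:B'\to\mathbf R^n$ to be the identity on $\mathbf B$, with $\omega(r\theta)=\theta/\cos(\log r)$ for $|\theta|=1$ and $1\le r<e^{\pi/2}$. We claim that

$$x\le_1y\in B'\quad\Longrightarrow\quad\omega(x)\in\operatorname{co}(\mathbf B\cup\{\omega(y)\}).$$

We may assume $|x|>1$. Put $\alpha=\log|x|$ and $\eta=\log|y|-\alpha\ge\angle(x,y)$. If the claim fails, some unit vector $v$ satisfies $\langle v,\omega(x)\rangle>\max\{1,\langle v,\omega(y)\rangle\}$. Then $\beta:=\angle(v,x)<\alpha$, and

$$\langle v,\omega(y)\rangle\ge\frac{\cos(\beta+\eta)}{\cos(\alpha+\eta)}
=\frac{\cos\beta}{\cos\alpha}+\frac{\sin\eta\,\sin(\alpha-\beta)}{\cos\alpha\,\cos(\alpha+\eta)}\ge\langle v,\omega(x)\rangle ,$$

a contradiction.

By the claim, $\omega^{-1}(D)$ is a lower set for $\le_1$. It remains to take $\Omega=g_1^{-1}(B')$ and $g_*=\omega\circ g_1$. ∎

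**Remark 2.1.** A homeomorphism with this property cannot have an invertible derivative at a point whose image $z$ lies outside $\mathbf B$. The complement of the pointed cone $z+\mathbf R_+(z-\mathbf B)$ is star-shaped with respect to $\mathbf B$, so its preimage is convex. By separation, the derivative would map a half-space into a closed pointed cone.

## 3. Definitions and auxiliary results.

Let $Y$ be a topological vector space and $C\subset Y$ a convex cone containing $0$. For $A,A'\subset Y$ put

$$A\preceq_3A'\iff A'\subset A+C,\qquad\qquad A\preceq_5A'\iff A\subset A'-C .$$

Below, $\preceq$ is either of these preorders. For $F:X\to2^Y$ with $X\subset\mathbf R^n$, the *level sets* are

$$L_F(y)=\{x\in X:F(x)\preceq F(y)\}.$$

Single-valued maps are regarded as multifunctions with singleton values.

**Definition 3.1.** Let $X$ be convex. The multifunction $F$ is

(a) *properly quasiconvex* if it is so, in the sense of Section 2, as a map into $(2^Y,\preceq)$;

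(b) *$C$-quasiconvex* if $\{x:F(x)\cap(a-C)\ne\emptyset\}$ is convex for every $a\in Y$;

(c) *$\preceq$-quasiconvex* if all its level sets are convex.

For $\preceq_3$ and $\preceq_5$, notion (a) is the type-(iii) and the type-(v) notion of [5, Definition 3.4], respectively. Notion (b) is [5, Definition 3.3]. The quasiconcave notions are obtained by replacing $F$ with $-F$.

**Lemma 3.1.** *Property* (a) *implies* (c). *For $\preceq_3$ we have* (a) $\Rightarrow$ (b) $\Rightarrow$ (c).

**Proof.** Level sets are preimages of lower sets. For $\preceq_3$, so is the set in (b), and $L_F(y)$ is the intersection of these sets over $a\in F(y)$. ∎

**Definition 3.2.** We say that $F$ has a property *in suitable coordinates* if $F\circ h$ has it for some homeomorphism $h$ of a convex subset of $\mathbf R^n$ onto $X$. For *local* coordinates at $z$, we require instead that $h$ map an open convex set onto a neighborhood of $z$ in $X$.

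**Definition 3.3.** A point $z\in X$ is *ideal* if $F(z)\preceq F(y)$ for all $y\in X$. A point $z\in\operatorname{int}X$ is *dominated* if every neighborhood of $z$ in $X$ contains nonempty open sets $B$ and $O$, with $z\in O$, such that $F(x)\preceq F(y)$ for all $x\in B$ and $y\in O$.

**Remark 3.1.** Both notions are invariant under changes of coordinates. If $F$ is single-valued and continuous and $\operatorname{int}C\neq\emptyset$, then every interior point which is not a local weak minimizer is dominated.

The next lemma records the familiar obstruction to proper quasiconvexity; compare [4].

**Lemma 3.2.** *Let $X$ be nonempty and compact, and let the level sets of $F$ be closed. If $F$ is properly quasiconvex in suitable coordinates, then it has an ideal point.*

**Proof.** We may assume that $X$ is convex and $F$ is properly quasiconvex. Each union $L_F(y_1)\cup\dots\cup L_F(y_k)$ is convex, so it contains $\operatorname{co}\{y_1,\dots,y_k\}$. By Fan's lemma [3], closed subsets of a compact convex set with this covering property have a common point. That point is ideal. ∎

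**Lemma 3.3.** *Let $R\ge1$. Suppose that $D\subset\mathbf R^n$ contains $\operatorname{co}(\{y\}\cup R^{-1}|y|\mathbf B)$ for every $y\in D$. Then $D$ is a lower set for $\le_{2R}$.*

**Proof.** Let $x\le_{2R}y\in D$. We may assume $x\ne0$ and $c=\log(|y|/|x|)>0$. Put $\gamma(t)=e^{-ct}|y|\theta(t)$ for $0\le t\le1$, where $\theta$ is a shortest spherical geodesic of constant speed from $y/|y|$ to $x/|x|$. Then $\gamma'=-c\gamma+cv$ with $|v|\le|\gamma|/(2R)$. Hence, uniformly in $t$,

$$\gamma(t+\eta)=(1-c\eta)\gamma(t)+c\eta\,(v(t)+O(\eta)).$$

For $\eta=1/N$ with $N$ large, this point belongs to $\operatorname{co}(\{\gamma(t)\}\cup R^{-1}|\gamma(t)|\mathbf B)$. After $N$ steps we get $x=\gamma(1)\in D$. ∎

## 4. Properly quasiconvex coordinates.

In Theorems 4.1–4.3 no continuity of $F$ is assumed.

**Theorem 4.1.** *Let $z$ be a dominated point of $F:X\to2^Y$. The following are equivalent:*

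(i) *$F$ is properly quasiconvex in suitable local coordinates at $z$;*

(ii) *$F$ is $\preceq$-quasiconvex in suitable local coordinates at $z$;*

(iii) *$F$ is monotone from $\le$ to $\preceq$ in suitable local coordinates at $z$.*

*For $\preceq_3$, one may replace "$\preceq$-quasiconvex" by "$C$-quasiconvex" in* (ii).

**Proof.** If (iii) holds, compose with $g_+$ and restrict to a small ball. This gives (i), and (i) implies (ii) by Lemma 3.1.

Assume (ii), and work in those coordinates. Take $B$ and $O$ as in Definition 3.3, and choose $x_0\in B\setminus\{z\}$. Writing $B(x,r)$ for an open ball, choose $\eta>0$ with

$$B(x_0,2\eta)\subset B,\qquad B(z,\eta)\subset O,\qquad|z-x_0|>3\eta .$$

Let $x,y\in B(z,\eta)$ and $y-x=td$, where $t\ge0$ and $d\in B(z-x_0,\eta)$. Then $t<1$ and $y-d\in B$. The convex set $L_F(y)$ contains $y-d$ and $y$, so it contains $x$.

The vectors $td$ form a convex cone with nonempty interior. After a linear change of coordinates this cone contains $\mathbf R^n_+$, which proves (iii). The last assertion follows from Lemma 3.1. ∎

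**Theorem 4.2.** *Suppose that the set of ideal points of $F:X\to2^Y$ has nonempty interior in $\mathbf R^n$. The following are equivalent:*

(i) *$F$ is properly quasiconvex in suitable coordinates;*

(ii) *$F$ is $\preceq$-quasiconvex in suitable coordinates;*

(iii) *in suitable coordinates, every level set of $F$ is star-shaped with respect to $\mathbf B$.*

*For $\preceq_3$, one may replace "$\preceq$-quasiconvex" by "$C$-quasiconvex" in* (ii). *Moreover, the one map $g_*$ leads from* (iii) *to* (i) *for all $F$, $Y$ and $C$.*

**Proof.** Lemma 3.1 gives (i) $\Rightarrow$ (ii) and the assertion about $\preceq_3$.

Assume (ii). By invariance of domain, the set of ideal points contains a ball in the new coordinates. After an affine change this ball is $\mathbf B$. Each level set is convex and contains $\mathbf B$, so (iii) holds.

Assume (iii). The domain of $F$ and the preimage under $F$ of any lower set are unions of level sets. Hence they are star-shaped with respect to $\mathbf B$. By Theorem 2.4 their preimages under $g_*$ are convex. ∎

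**Theorem 4.3.** *Let $X$ be convex with $0\in X$, and let $F:X\to2^Y$ be $\preceq$-quasiconvex. Assume that, for some $R\ge1$,*

$$R^{-1}|y|\,\mathbf B\subset L_F(y)\qquad\text{for every }y\in X. \tag{4.1}$$

*Then $g_{2R}^{-1}(X)$ is convex and $F\circ g_{2R}$ is properly quasiconvex on it. In particular, a $C$-quasiconvex $F$ satisfying* (4.1) *for $\preceq_3$ is properly quasiconvex of type* (iii) *in suitable coordinates.*

**Proof.** If $y\in L_F(y_0)$, then $R^{-1}|y|\mathbf B\subset L_F(y)\subset L_F(y_0)$. By convexity and Lemma 3.3, $L_F(y_0)$ is a lower set for $\le_{2R}$. So is every union of level sets, and Theorem 2.3 applies. ∎

For $F(x,y)=\{f(x)-f(y)\}$, the conclusion of [5, Theorem 4.4] says that $f$ has an ideal point. Its convexity hypothesis, with $G=F$, says that $f$ is properly quasiconvex. For the following maps, that conclusion holds exactly when this hypothesis holds in suitable coordinates.

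**Corollary 4.1.** *Let $X\subset\mathbf R^n$ be a convex body and $C=\mathbf R^m_+$. Let $f_1,\dots,f_m$ be $C^2$ near $X$, with positive definite Hessians on $X$. Suppose that each $f_i$ attains its minimum over $X$ at an interior point. Then $f=(f_1,\dots,f_m)$ is properly quasiconvex in suitable coordinates if and only if the $f_i$ have a common minimizer.*

**Proof.** Necessity follows from Lemma 3.2. Conversely, let the common minimizer be $0$. There are $\mu,M>0$ with $\mu|x|^2\le f_i(x)-f_i(0)\le M|x|^2$ on $X$ for all $i$. Since $0\in\operatorname{int}X$, condition (4.1) holds for large $R$. Apply Theorem 4.3. ∎

Our last theorem assumes no global convexity. We write $C^*$ for the dual cone.

**Theorem 4.4.** *Let $C\ne\mathbf R^m$ be a closed convex cone in $\mathbf R^m$ with nonempty interior, and let $T$ be a compact metric space. Let $f:\mathbf R^n\times T\to\mathbf R^m$ and its derivatives $f_x,f_{xx}$ be continuous, and put $F(x)=f(x,T)$. Assume that*

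(i) *$f_x(0,\tau)=0$ and $f_{xx}(0,\tau)(d,d)\in\operatorname{int}C$ for all $\tau\in T$ and $d\ne0$;*

(ii) *for some $\tau_0\in T$ and some nonzero $\ell\in C^*$, we have $\ell(f(x,\tau_0))\to+\infty$ as $|x|\to\infty$;*

(iii) *for each $x\ne0$ there is $d$ such that $f_x(x,\tau)d\in\operatorname{int}C$ for all $\tau\in T$.*

*Then there is a homeomorphism $h$ of an open convex set onto $\mathbf R^n$ such that $F\circ h$ is properly quasiconvex of both types.*

*Conversely, suppose that $T$ is a single point and* (iii) *fails. Then $f$ has arbitrarily $C^1$-small perturbations, of class $C^2$ and compactly supported in $\mathbf R^n\setminus\{0\}$, which are not properly quasiconvex in any coordinates.*

**Proof.** By (i) and compactness, there are $r_0,\epsilon_0>0$ such that

$$f_x(r\theta,\tau)(\theta+v)\in\operatorname{int}C\qquad(0<r\le2r_0,\ |\theta|=1,\ |v|\le\epsilon_0,\ \tau\in T). \tag{4.2}$$

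A vector $d$ as in (iii) also works at all nearby points. A partition of unity therefore gives a smooth vector field $Z$ such that $Z(x)=x$ on $r_0\mathbf B$, and $f_x(x,\tau)Z(x)\in\operatorname{int}C$ for all $x\ne0$ and all $\tau$. Multiplying by a positive function equal to $1$ on $r_0\mathbf B$, we may assume that $Z$ is bounded, hence complete.

The function $\ell(f(\cdot,\tau_0))$ has positive derivative along $Z$ away from $0$. By (ii), a backward orbit stays in a compact set, and so it enters the interior of $r_0\mathbf B$. Thus each nonzero orbit crosses the sphere $|x|=r_0$ exactly once, transversally.

Let $\Psi(\theta,t)$ be the position at time $t$ of the orbit starting at $r_0\theta$. Then $\Psi$ is a diffeomorphism of $S^{n-1}\times\mathbf R$ onto $\mathbf R^n\setminus\{0\}$, and $\Psi(\theta,t)=r_0e^t\theta$ for $t\le0$. By (4.2) and compactness, there is a continuous function $\epsilon(t)>0$, constant for $t\le0$, with the following property. For every $\tau$ and every tangent vector $v$ at $\theta$ with $|v|\le\epsilon(t)$, the derivative of $f(\Psi(\cdot),\tau)$ at $(\theta,t)$ in the direction $(v,1)$ belongs to $C$.

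Put $s(t)=\int_0^t\epsilon$, and define $h_0(e^{s(t)}\theta)=\Psi(\theta,t)$ and $h_0(0)=0$. This is a homeomorphism of an open ball $B'$ centred at $0$, possibly of infinite radius, onto $\mathbf R^n$.

Let $x=e^{s(t_0)}\theta_0\le_1y=e^{s(t_1)}\theta_1$. Then $\angle(\theta_0,\theta_1)\le\int_{t_0}^{t_1}\epsilon$. We can therefore move from $\theta_0$ to $\theta_1$ during $[t_0,t_1]$ with speed at most $\epsilon(t)$. Integration gives

$$f(h_0(y),\tau)-f(h_0(x),\tau)\in C\qquad(\tau\in T).$$

By continuity this also holds for $x=0$. Hence $F\circ h_0$ is monotone from $\le_1$ to both $\preceq_3$ and $\preceq_5$. By Theorem 2.3, the map $h=h_0\circ g_1$ on $g_1^{-1}(B')$ has the required property.

For the converse, let (iii) fail at $z\ne0$. By separation there is a nonzero $\ell_1\in C^*$ such that $q=\ell_1\circ f$ satisfies $q'(z)=0$. Choose $k$ with $\ell_1(k)=1$, and a smooth compactly supported function $\zeta$ equal to $1$ near $0$. Put

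$$\tilde f(x)=f(x)+\zeta\Big(\frac{x-z}{\eta}\Big)\big(q(z)-q(x)-|x-z|^2\big)\,k .$$

The perturbation is $O(\eta)$ in $C^1$, and $\ell_1(\tilde f(x))=q(z)-|x-z|^2$ near $z$. The preimage under $\tilde f$ of the lower set $\{\ell_1<q(z)\}$ thus contains a punctured neighborhood of $z$, but not $z$. By invariance of domain the same is true in any coordinates, so this preimage is never convex. ∎

Condition (4.1) cannot be replaced by the existence of a strict ideal point, even for convex maps.

**Example 4.1.** *There is $f:\mathbf R^2\to\mathbf R^6$, with convex components which vanish at $0$ and are positive elsewhere, that is not properly quasiconvex for $C=\mathbf R^6_+$ in any coordinates.*

**Proof.** Let $P=\{(x,y):y\ge x^2\}$. Put $\omega(x)=2|x|-1$ for $|x|\le1$, and $\omega(x)=x^2$ otherwise. Define

$$A_0=\{(x,y):\omega(x)\le y\le25\},\qquad A_i=\{(2^{-i}x,4^{-i}y):(x,y)\in A_0\}.$$

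These are convex bodies with $0$ in their interiors, and their diameters tend to $0$. On $A_3$ we have $|x|\le5/8$, $y<25$ and $y\ge x^2-1/64>2|x|-1$. Hence $A_{i+3}\subset\operatorname{int}A_i$ for all $i\ge0$. Also, $A_i$ coincides with $P$ near $(x,x^2)$ whenever $2^{1-i}\le|x|\le2^{2-i}$.

Let $(K_j)_{j\ge0}$ be one of the six sequences $(\pm A_{3j+r})_{j\ge 0}$, $r=0,1,2$. Let $N_j$ be the gauge of $K_j$, and put $\nu_j=\max_{K_{j+1}}N_j<1$. Starting from $\mu_0=1$, choose $\mu_j>0$ recursively so that

$$\mu_jN_j\le\min\{2^{-j},c_0,\dots,c_{j-1}\}\ \text{ on }K_0,\qquad\text{where }c_i=\mu_i(1-\nu_i).$$

The function $\sup_j\mu_j(N_j-\nu_j)$ is finite and convex, and it vanishes at $0$. Its sublevel set at height $c_i$ is $K_i$: on $K_i$, the terms with $j<i$ are nonpositive and those with $j\ge i$ are at most $c_i$, while outside $K_i$ the $i$-th term exceeds $c_i$. In particular the function is positive away from $0$. Take these six functions as the components of $f$.

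Suppose that $f\circ h$ is properly quasiconvex. Then $h^{-1}$ carries every finite union of finite intersections of the sets $\pm A_i$ onto a convex set. Consider

$$W_i=(P\cup(-P)\cup A_i)\cap A_1 .$$

This set is compact and connected. Near each of its points it coincides with such a union of intersections. Indeed, it contains a neighborhood of $0$. Near any other point of $A_1$, each of $P$ and $-P$ coincides with $\emptyset$, with $\mathbf R^2$, or with some $\pm A_j$.

The Tietze–Nakajima theorem states that a closed, connected, locally convex subset of $\mathbf R^n$ is convex; see [10]. So every $h^{-1}(W_i)$ is convex, and hence so is

$$\bigcap_ih^{-1}(W_i)=h^{-1}\big((P\cup(-P))\cap A_1\big).$$

This planar set has interior points and is disconnected by removing $h^{-1}(0)$. That is impossible for a convex set. ∎

## 5. Conclusions.

For multifunctions of finitely many variables, quasiconvexity of the level sets can be turned into proper quasiconvexity by a change of coordinates in each of the following cases:

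(i) locally, at every dominated point;

(ii) globally, when the set of ideal points has an interior point;

(iii) globally, when the level sets satisfy the eccentricity bound (4.1).

For smooth coercive vector-valued maps with a nondegenerate ideal point, condition (iii) of Theorem 4.4 is necessary and sufficient for such coordinates to exist stably under $C^1$-small perturbations supported away from that point. Example 4.1 shows that a degenerate ideal point can be a further obstruction. We have not classified the obstructions of that kind, and we have not treated infinite-dimensional domains.
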